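# Critical Hölder exponents for the BFGS method with monotone and nonmonotone weak Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the critical Hölder exponent of the gradient for the BFGS method on convex functions with a bounded level set, when any step satisfying the weak Wolfe conditions may be taken. For the monotone line search it is $1/\sqrt2$: the method converges for every larger exponent, and for every smaller one it can converge to a nonstationary point. For the averaged nonmonotone line search of Yu and Pu, with any memory $M\ge2$, the critical exponent is $1$. The dimension of the counterexamples depends on the exponent, and the monotone case with exponent exactly $1/\sqrt2$ is left open.

*MSC:* 65K05; 90C30; 90C53

*Keywords:* Unconstrained optimization; Nonmonotone line search; BFGS method; Hölder continuous gradient; Global convergence

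## 1. Introduction

We study the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is convex and continuously differentiable. A line search method sets $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$ is a positive multiple of a descent direction. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$.

Nonmonotone line searches go back to Grippo et al. [6], who compare a trial value with the largest of several recent values. Zhang and Hager [17] and Yu and Pu [16] use weighted averages instead. With the rule of [16] the required decreases are summable, as they are for a monotone search. Yu and Pu deduced that, under an angle condition,

$$\lim_{k\to\infty}\|g_k\|=0 \tag{2}$$

holds without Lipschitz continuity of the gradient. Their application to a quasi-Newton method, however, assumes a bounded Hessian, in order to use Powell's inequality

$$\|y_k\|^2\le C\,y_k^Ts_k. \tag{3}$$

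The same inequality underlies Powell's theorem [12] that the BFGS method with a weak Wolfe search converges on twice continuously differentiable convex functions with a bounded level set. It also underlies the refinements in [2,4] and the nonmonotone version in [9]. Nonsmooth functions were studied by Lewis and Overton [8] and by Guo and Lewis [7], and Xie [15] recently gave both convergence theorems and counterexamples in the nonsmooth convex case.

Two questions arise. How much smoothness does Powell's theorem need? Does the answer change when the line search is nonmonotone?

We answer both for gradients that are Hölder continuous with exponent $\nu$. For convex functions with a bounded level set and arbitrary weak Wolfe steps, the results are as follows.

| Line search | (2) holds in every dimension | (2) can fail in some dimension |
|---|---|---|
| monotone | $\nu>1/\sqrt2$ | $\nu<1/\sqrt2$ |
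| rule of [16], $M\ge2$ | $\nu=1$ | $\nu<1$ |

The entry $\nu=1$ follows from Powell's argument. To our knowledge the other three are new. For $1/\sqrt2<\nu<1$ they show that averaging just two function values destroys a convergence theorem, although the decreases remain summable. A simple bound on the permitted increase restores it. We also show that the memoryless method considered in [16] needs no Hölder condition at all.

Section 2 states the line search rule and some properties of the BFGS update. Section 3 contains the convergence theorems and Section 4 the counterexamples. Section 5 gives some final remarks.

## 2. The line search rule and the BFGS update

Let $\mathscr L=\{x\mid f(x)\le f(x_0)\}$.

**Assumption 1.** $f$ is convex and continuously differentiable on $R^n$, and $\mathscr L$ is bounded.

**Assumption 2.** $\nabla f$ is Hölder continuous with exponent $\nu\in(0,1]$ on bounded sets.

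We put $q=1+1/\nu$. Since $q(q-2)=\nu^{-2}-1$,

$$\nu>1/\sqrt2\iff q(q-2)<1. \tag{4}$$

### 2.1. The rule

Let $0<c_1<c_2<1$, $\lambda>0$, $M\ge1$ and $m(k)=\min[k+1,M]$. Let the weights $\lambda_{kr}\ge\lambda$, $0\le r<m(k)$, have sum one. A step is *admissible* if

$$f_{k+1}\le\max\Big[f_k,\sum_{r=0}^{m(k)-1}\lambda_{kr}f_{k-r}\Big]+c_1g_k^Ts_k, \tag{5}$$

$$g_{k+1}^Ts_k\ge c_2\,g_k^Ts_k. \tag{6}$$

For $M=1$ these are the monotone weak Wolfe conditions.

We take $d_k=-H_kg_k$, where $H_k=B_k^{-1}$ is symmetric positive definite, and we assume that no $g_k$ is zero. Define

$$r_k=g_k^TH_kg_k,\quad \ell_k=\frac{H_kg_k}{r_k},\quad \Delta_k=-g_k^Ts_k,\quad \sigma_k=y_k^Ts_k,\quad \theta_k=\frac{\sigma_k}{\Delta_k},\quad \beta_k=\frac{\|y_k\|^2}{\sigma_k}.$$

Then $\ell_k^Tg_k=1$, $s_k=-\Delta_k\ell_k$ and $\theta_k=-\ell_k^Ty_k$. Condition (6) says that $\theta_k\ge1-c_2$.

The summability in the next lemma is essentially Lemma 1 of [16].

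**Lemma 1.** *Under Assumption 1 and (5), all $x_k$ lie in $\mathscr L$, $\sum\Delta_k<\infty$, and $\{f_k\}$ converges.*

**Proof.** Let $F_k=\max_{0\le r<m(k)}f_{k-r}$. By (5),
$$F_k-f_{k+1}\ge\lambda(F_k-f_k)+c_1\Delta_k.$$
Hence $F_k$ is nonincreasing, and $F_k-f_{j+1}\ge\lambda(F_k-f_j)$ for $j\ge k$. It follows that
$$F_k-F_{k+M}\ge\lambda^{M-1}\big[\lambda(F_k-f_k)+c_1\Delta_k\big].$$
The left side is summable because $f$ is bounded below. □

Write $D(x,z)=f(z)-f(x)-\nabla f(x)^T(z-x)\ge0$. Note that $D(x_k,x_{k+1})+D(x_{k+1},x_k)=\sigma_k$. The following fact is standard.

**Lemma 2.** *Let Assumption 1 hold, let $x,z\in\mathscr L$, and put $y=\nabla f(z)-\nabla f(x)$. Then $y\to0$ as $D(x,z)\to0$. If Assumption 2 also holds, then $\|y\|^q\le C\,D(x,z)$.*

**Proof.** Let $\psi$ be the modulus of continuity of $\nabla f$ within distance one of $\mathscr L$. For $y\neq0$ and $0<t\le1$,
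$$0\le D(x,z-ty/\|y\|)\le D(x,z)-t\|y\|+t\psi(t).$$
This gives the first claim. If $\psi(t)\le Lt^\nu$, enlarge $L$ so that $\|y\|\le2L$ on $\mathscr L$, and take $t=(\|y\|/2L)^{1/\nu}$. □

### 2.2. The update

The BFGS formula is

$$H_{k+1}=V_k^TH_kV_k+\frac{s_ks_k^T}{\sigma_k},\qquad V_kw=w+\frac{\ell_k^Tw}{\theta_k}\,y_k. \tag{7}$$

It satisfies the classical identities [12]

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|g_k\|^2}{r_k}+\beta_k,\qquad \det B_{k+1}=\frac{\theta_kr_k}{\Delta_k}\det B_k. \tag{8}$$

We regard $H_k$ as an inner product on gradients.

**Lemma 3.** (a) *The inner products $H_k$ and $H_{k+1}$ agree on $\ell_k^\perp=\{w\mid\ell_k^Tw=0\}$. For $H_{k+1}$, the vector $y_k$ is orthogonal to $\ell_k^\perp$ and has squared norm $\sigma_k$.*

(b) *The matrices $G_k=H_k-r_k\ell_k\ell_k^T$ are positive semidefinite, and*

$$G_{k+1}+r_{k+1}(\ell_{k+1}-\ell_k)(\ell_{k+1}-\ell_k)^T=G_k+\sigma_k\ell_k\ell_k^T. \tag{9}$$

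(c) *If a subspace $U$ contains $g_j,\dots,g_k$, then $H_kU=H_jU$. In particular $s_k\in H_jU$.*

**Proof.** Part (a) follows from (7) and $H_{k+1}y_k=s_k$.

For (b), fix $w$ and put $t=\ell_k^Tw$. The squared $H_k$-norm of $w-tg_k\in\ell_k^\perp$ is $w^TG_kw$. The quadratic form on the left of (9) is the squared $H_{k+1}$-norm of $w-tg_{k+1}=(w-tg_k)-ty_k$. By (a), this equals $w^TG_kw+\sigma_kt^2$.

For (c), if $g_j,y_j\in U$, then (7) gives $H_{j+1}U\subset H_jU$. The dimensions agree, and induction completes the proof. □

## 3. Global convergence

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. In this section the constants may depend on the run, but not on the iteration index.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\{x_k\}$ be generated by the BFGS method with admissible steps. Suppose that either*

(i) *$\nu=1$, or*

(ii) *$\nu>1/\sqrt2$ and, for some constant $c_3$,*

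$$f_{k+1}-f_k\le c_3\,|g_k^Ts_k|\quad\text{for all }k. \tag{10}$$

*Then $f_k\to\min f$ and (2) holds. Condition (10) is automatic when $M=1$.*

By Lemma 1, convexity and the compactness of $\mathscr L$, it suffices to prove $\liminf\|g_k\|=0$. Suppose instead that $\|g_k\|\asymp1$. For $N\ge1$ put
$$T=3+N+\sum_{k<N}\beta_k .$$
From (8) and $\operatorname{tr}B_N\ge\|g_N\|^2/r_N$ we get

$$\max_{k\le N}\operatorname{tr}B_k\lesssim T,\qquad \sum_{k\le N}\frac1{r_k}\lesssim T. \tag{11}$$

The next lemma replaces (3).

**Lemma 4.** *In case (ii) with $\nu<1$, if $\|g_k\|\asymp1$, then $T\lesssim N^{3/2}$.*

**Proof.** Since $\mathscr L$ is bounded, $\Delta_k\|\ell_k\|=\|s_k\|\lesssim1$. By (10), $D(x_k,x_{k+1})\lesssim\Delta_k$. Lemma 2 therefore gives $\|y_k\|^q\lesssim\min[\Delta_k,\sigma_k]$. Also $\|y_k\|\|\ell_k\|\ge\theta_k\ge1-c_2$. Hence

$$\sigma_k\lesssim\|y_k\|\lesssim\|\ell_k\|^{-1/q},\qquad \beta_k\lesssim\|y_k\|^{2-q}\lesssim\|\ell_k\|^{q-2}. \tag{12}$$

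Put $Z=T+\sum_{k\le N}\|\ell_k\|$ and $\Lambda=\log Z$.

*Step 1: $\ell_k$ is often short.* Let $h_k=\det H_k/r_k$. By the Schur complement formula, $h_k\|g_k\|^2$ is the determinant of the form $G_k$ on $g_k^\perp$. It is also the reciprocal of the determinant of the form $B_k$ on $g_k^\perp$. By (9) we have $\operatorname{tr}G_k\lesssim Z^2$, so (11) gives $|\log h_k|\lesssim\Lambda$ for $k\le N$.

By (8), $h_{k+1}/h_k=\Delta_k/(\theta_kr_{k+1})$. Among any $C\Lambda$ consecutive indices below $N$, at least one has this ratio at least $1/2$. For that index,

$$\|\ell_k\|\lesssim1/\Delta_k\lesssim1/r_{k+1}. \tag{13}$$

*Step 2: an estimate in one direction.* Let $0\le i\le j\le N$ and $X\ge1$, with $\sum_{k=i}^j1/r_k\le X$. Let $w$ be a unit vector with $w^TH_iw\le1+\|H_0\|$, and put $t_k=w^T\ell_k$. We claim that

$$A:=\sum_{k=i}^j|t_k|\lesssim(\Lambda^2X)^q. \tag{14}$$

We have $w^TG_iw\lesssim1$ and $|t_i|\lesssim\sqrt X$. By (9) and (12),
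$$\sum_{k=i}^{j-1}r_{k+1}(t_{k+1}-t_k)^2\lesssim1+\sum_{k=i}^{j-1}|t_k|^{2-1/q}\lesssim(1+A)^{2-1/q}.$$
By the Cauchy–Schwarz inequality, the total variation of $t_i,\dots,t_j$ is $O(\sqrt X(1+A)^{1-1/(2q)})$.

Divide $[i,j]$ into intervals of equal length $O(\Lambda)$, the first possibly shorter. Choose the length so that each later interval contains indices $k,k+1$ satisfying (13). On each interval, bound the terms by this $|t_k|$, or by $|t_i|$ on the first interval, plus the variation there. This gives
$$A\lesssim\Lambda X+\Lambda\sqrt X\,(1+A)^{1-1/(2q)},$$
and (14) follows.

Applying (14) on $[0,N]$ to the coordinate vectors, we get $Z\lesssim(\Lambda^2T)^q$. Consequently,

$$\Lambda\lesssim\log T,\qquad \max_{k<N}\beta_k\lesssim(\Lambda^2T)^{q(q-2)}. \tag{15}$$

*Step 3: large $\beta_k$ are rare.* By (4), we can fix $\gamma$ with $1<\gamma<1/(q(q-2))$. We claim that, for a sufficiently large constant $C$ and all $b\ge(C\Lambda)^C$,

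$$\#\{k<N\mid\beta_k\ge b\}\lesssim\Lambda(1+Tb^{-\gamma}). \tag{16}$$

Put $X=b^\gamma$. By (11), $[0,N]$ splits into $O(1+T/X)$ intervals, each of which is a single index or has $\sum1/r_k\le X$. It suffices to show that an interval of the second kind contains $O(\Lambda)$ of the indices counted in (16).

Let these indices be $k_1<\dots<k_p$, and put $w_i=y_{k_i}/\|y_{k_i}\|$. By Lemma 3(a), $w_i^TH_{k_i+1}w_i=1/\beta_{k_i}\le1$. Thus (14) and (12) give
$$|w_i^T\ell_{k_j}|\lesssim(\Lambda^2X)^q\quad(i<j),\qquad |w_j^T\ell_{k_j}|=\frac{\theta_{k_j}}{\|y_{k_j}\|}\gtrsim b^{1/(q-2)}.$$

We now use a determinant argument familiar from linear bandit problems; see [13]. Let $W_j=Z^{-2}I+\sum_{i<j}w_iw_i^T$. Then
$$\frac{\det W_{j+1}}{\det W_j}-1=w_j^TW_j^{-1}w_j\ge\frac{(w_j^T\ell_{k_j})^2}{\ell_{k_j}^TW_j\ell_{k_j}}\ge\frac{\Gamma}{j},\qquad \Gamma\asymp\frac{b^{2/(q-2)-2q\gamma}}{\Lambda^{4q}}.$$
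For $j\le\min[p,\Gamma]$, the determinant at least doubles at each stage. Hence $2^jZ^{-2n}\le(1+j)^n$, so $j\le C'\Lambda$. The exponent of $b$ in $\Gamma$ is positive, so $\Gamma>C'\Lambda+1$ when $C$ is large. Therefore $p\le C'\Lambda$, which proves (16).

*Step 4.* Sum (16) over the dyadic multiples of $b_0=(C\Lambda)^C$, up to the bound in (15). We obtain
$$T\lesssim Nb_0+\Lambda(\Lambda^2T)^{q(q-2)}+\Lambda Tb_0^{1-\gamma}.$$
For large $C$ the last term is absorbed by the left side. The middle term is $o(T)$ by (4) and (15). Hence $T\lesssim N(\log T)^C$, and the lemma follows. □

**Proof of Theorem 1.** If $\nu=1$, Lemma 2 gives (3), so $T\lesssim N$. Otherwise Lemma 4 applies. In both cases $T\lesssim N^{3/2}$, and we can finish as in [12]. By (8), (11), Lemma 1 and the arithmetic–geometric mean inequality,
$$T^n\gtrsim\prod_{k<N}\frac{\theta_kr_k}{\Delta_k}\ge\Big(\frac{cN^2}{T}\Big)^N$$
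for some $c>0$. This is impossible for large $N$. □

We end this section with the Perry–Shanno method. Its matrix $H_{k+1}$ is obtained by replacing $H_k$ with $\beta_k^{-1}I$ in (7). It was analyzed with nonmonotone searches in [10,16] for smoother functions. The argument below is in the spirit of Property (*) of Gilbert and Nocedal [5].

**Theorem 2.** *Under Assumption 1 alone, the Perry–Shanno method with admissible steps satisfies $f_k\to\min f$ and (2), for every $M\ge1$.*

**Proof.** Suppose again that $\|g_k\|\asymp1$. By Lemma 1, $D(x_k,x_{k+1})=f_{k+1}-f_k+\Delta_k\to0$, so $y_k\to0$ by Lemma 2. Put $v_k=V_kg_{k+1}=g_k+y_k/\theta_k$. Then $r_{k+1}\ge\|v_k\|^2/\beta_k$ and
$$\beta_kH_{k+1}g_{k+1}=v_k+\frac{y_k^Tv_k-(1-1/\theta_k)\|y_k\|^2}{\theta_k}\,\ell_k.$$
Thus $\|\ell_{k+1}\|\le O(1)+o(1)\|\ell_k\|$, and $\{\ell_k\}$ is bounded. Hence $\theta_k=-\ell_k^Ty_k\to0$, contrary to (6). □

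## 4. Counterexamples

**Theorem 3.** *Fix $0<c_1<c_2<1$, the memory $M$ and the weights in (5). Suppose that either*

(i) *$M\ge2$ and $0<\nu<1$, or*

(ii) *$M=1$ and $0<\nu<1/\sqrt2$.*

*Then there are a dimension $n$, depending only on $\nu$, and a function $f$ and point $x_0$ satisfying Assumptions 1 and 2, with the following property. The BFGS method with $B_0=I$ and suitable admissible steps converges to a point where $\nabla f\ne0$.*

As in the nonconvex examples of Dai [3] and Mascarenhas [11], we prescribe the run first and find the function afterwards. We use a convex extension result of a known type [1], with a proof by conjugation as in [14].

**Lemma 5.** *Let $(x_k,f_k,g_k)$ be a bounded sequence such that, for some $c>0$,*

$$f_l-f_j-g_j^T(x_l-x_j)\ge c\|g_l-g_j\|^q\quad\text{for all }j,l. \tag{17}$$

*Then some coercive convex function with a $\nu$-Hölder gradient has the values $f_k$ and gradients $g_k$ at the points $x_k$.*

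**Proof.** The function $\Phi(u)=\sup_l\,[x_l^Tu-f_l+c\|u-g_l\|^q]$ is finite, convex and superlinear. Its conjugate $f$ is therefore finite and coercive. By (17), $\Phi(g_j)=x_j^Tg_j-f_j$ and $x_j\in\partial\Phi(g_j)$. So $f(x_j)=f_j$ and $g_j\in\partial f(x_j)$.

Since $q\ge2$, Clarkson's inequality gives
$$\Phi\Big(\frac{u+v}2\Big)\le\frac{\Phi(u)+\Phi(v)}2-c\Big\|\frac{u-v}2\Big\|^q.$$
Hence $(x-z)^T(u-v)\gtrsim\|u-v\|^q$ whenever $u\in\partial f(x)$ and $v\in\partial f(z)$. Thus $f$ is differentiable, and its gradient is Hölder continuous with exponent $1/(q-1)=\nu$. □

The run consists of cycles. At the start of a cycle, $B$ has an eigenvalue of order $1/\rho$ in a direction close to the gradient. The cycle then produces a search direction whose slope is about $\rho^t$. A last short step along it creates an eigenvalue as large as $\rho^{-t(q-2)}$, so the process can be repeated if $t(q-2)>1$. A monotone search permits every $t<q$, while a nonmonotone search permits every $t$.

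### 4.1. Parameters

We may assume $\nu\ge1/2$, so that $2<q\le3$. Choose integers $P\ge40$ and $Q$ with

$$(P-16)(q-2)\ge18,\qquad (Q-2)(q-2)\ge P+8. \tag{18}$$

In case (ii) we have $q(q-2)>1$, so we can also require

$$Q\le qP-63. \tag{19}$$

Put
$$J=Q-P+10,\quad J'=\frac{3^J-1}2,\quad d=3^J+J',\quad n=d+1,\quad N=(P-19)d+4J'+1.$$
Each cycle has $N$ steps and a large parameter $K$. We write
$$\rho=K^{-P},\quad \omega=K^{-1/(2N)},\quad \varepsilon_*=K^{10}\rho,\quad Y=K^{16}\rho,\quad K_+=K^{1+8/P}.$$
The next cycle has parameter $K_+$. From now on, the implied constants are independent of $K$ and of the cycle.

Within a cycle we put $\langle u,v\rangle=u^THv/\rho$, where $H$ is the current matrix, and denote the corresponding norm by $|\cdot|$. Orthogonality refers to this inner product unless we say "Euclidean".

At each step we choose $\Delta_k>0$ and $g_{k+1}$, with $\theta_k=1-\ell_k^Tg_{k+1}>0$. These determine $s_k$ and $H_{k+1}$. The function values are defined by

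$$f_{k+1}=f_k-\mu\Delta_k+R_k,\qquad \mu=\frac{1+c_1}2, \tag{20}$$

where $R_k=0$ unless stated otherwise.

**Definition 1.** The pair $(g,H)$ is *$K$-ready* if there are a vector $e$ and a subspace $\mathscr D$ of dimension $n-2$ such that:

1. $g$, $e$ and $\mathscr D$ are mutually orthogonal, $e^THe=\rho$, and $w^THw\ge K^6\rho\|w\|^2$ on $\mathscr D$;
2. $\|e\|\le2$ and $1/2\le K\|g-e\|\le2$;
3. the *volume* $|\det(e,u_1,\dots,u_d)|$ is at least $1/2$, where $u_1=(g-e)/\|g-e\|$ and $u_2,\dots,u_d$ is a Euclidean orthonormal basis of $\mathscr D$.

We repeatedly use the following splitting. Suppose that $g=e+b_1$, with $e$ and $b_1$ orthogonal. Put

$$\kappa=|e|^2/|b_1|^2,\qquad \bar e=e-\kappa b_1,\qquad b=(1+\kappa)b_1. \tag{21}$$

Then $g=\bar e+b$, $\ell^T\bar e=0$, $\ell^Tb=1$ and $|\bar e|^2=(1+\kappa)|e|^2$. Also $\ell^Tw=0$ for every $w$ orthogonal to $e$ and $b_1$. We call $e$ the *base vector*.

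### 4.2. Construction of a cycle

We start from a $K$-ready pair.

**First phase.** Number its steps $k=0,\dots,(P-19)d-1$. Put $\varepsilon_0=L_0=1/K$ and
$$\varepsilon_k=K^{-2-\lfloor k/d\rfloor}\omega^k,\qquad L_k=K^{-2}\omega^k\qquad(k\ge1).$$
For the first index after the phase, put $\varepsilon_k=\varepsilon_*$ instead. Throughout the phase, take $\Delta_k=\varepsilon_kL_k$.

Choose $u_2,\dots,u_d$ to be orthogonal in both inner products, and place them in a queue. At step $0$, take $g_1=e+\varepsilon_1u_2$ and append $-y_0/\|y_0\|$ to the queue.

At step $k\ge1$ the gradient is $e+\varepsilon_ku$, where $u$ heads the queue. Apply (21), remove $u$, and take $g_{k+1}=\bar e+\varepsilon_{k+1}u'$, where $u'$ is the new head. Append $-y_k/\|y_k\|$, and use $\bar e$ as the new base vector.

All these steps have $\theta_k=1$. By Lemma 3(a), the base vector and the vectors in the queue remain mutually orthogonal. The following facts hold by induction on $k$.

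- For $k\ge1$ we have $|\varepsilon_ku|\gtrsim1$. This follows from Definition 1 when $k<d$, and from the next fact when $k\ge d$. Hence $\kappa\lesssim1$ and $|e|\asymp1$.
- We have $\|y_k\|\asymp\varepsilon_k$. The appended vector $v$ satisfies $v^THv=\Delta_k/\|y_k\|^2\asymp K^{\lfloor k/d\rfloor}$.
- The vector $v$ differs by $O(\omega)$ from the vector it replaces, which is $u_1$ when $k=0$. So the determinant of the base vector and the queue changes in absolute value by $O(\omega)$, and $\|\ell_k\|\lesssim1/\varepsilon_k$.

Call the final queue $u_1,\dots,u_d$. The gradient is now $e+\varepsilon_*u_1$, and $|\varepsilon_*u_i|\asymp1$ for all $i$.

**Second phase.** We call the vectors $\varepsilon_*u_i$ *stored*. The last $J'$ of them are *auxiliary*, and the first $3^J$ have *level* $0$. In general, a stored vector of level $l$ is a positive multiple of some $u_i$ with Euclidean norm $\asymp\varepsilon_*K^{-l}$.

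The phase consists of $J'$ *blocks* of four steps. A block uses one auxiliary vector $a$ and three vectors $b_1,b_2,b_3$ of level $l$. It replaces them by one vector $b'$ of level $l+1$, parallel to $b_1$. We process level $0$ in triples, then level $1$, and so on, until one vector of level $J$ remains. The multiple of $u_1$ serves as $b_1$ in the first block of each level.

Before each block, the following will hold. The base vector $e$ and the stored vectors are mutually orthogonal and have $|\cdot|\asymp1$, and the gradient is $e+b_1$.

Consider the $i$th block, and number its steps $0,1,2,3$. Rescale so that $|b_2|=|b_3|=1$, and apply (21). Put
$$\varepsilon=\varepsilon_*K^{-l},\quad L=K^{-12}\omega^i,\quad \theta=\frac{K^2\rho}{\varepsilon L},\quad \xi=\frac{\theta\varepsilon}K,\quad R=KY^q\omega^i,\quad b'=\frac bK.$$
Then $\theta\ge K^4$, $\xi\le K^{14}\rho$ and $R\ge Y^q$.

The gradients $g_0,\dots,g_3$ will lie in $W=\operatorname{span}(\bar e,a,b,b_2,b_3)$. By (7), the other stored vectors therefore keep their inner products and stay orthogonal to $W$ through time $3$. In particular, $\ell_0,\dots,\ell_3$ annihilate them.

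*Step 0.* Take
$$p=-\theta(b+Kb_2),\qquad y_0=p+a,\qquad \Delta_0=\varepsilon L,\qquad R_0=R.$$
Then $\theta_0=\theta$ and $\sigma_0=K^2\rho$. Put $h=y_0/K$. At time $1$, the vectors $\bar e,a,h,b_2,b_3$ are orthogonal, and the last three have norm one.

In Steps 0–2, the sign $\approx$ denotes equality up to $O(1/K)$, with vectors measured in $|\cdot|_1$. Since $b=-Kb_2-p/\theta$, we have
$$p/K\approx h,\qquad b'\approx-b_2,\qquad g_1/K\approx h-b_2.$$
Hence $K\ell_1^Tw\approx\langle w,h-b_2\rangle_1/2$ whenever $|w|_1\lesssim1$. In particular, $\ell_1^Tb\approx1/2$.

*Step 1.* Take
$$\zeta=K(tb_2+b_3),\qquad y_1=\zeta+p/\sqrt\theta,\qquad \Delta_1=\rho\varepsilon/K,$$
where $t$ is chosen so that $\theta_1=1$. Then $t\approx2$ and $g_2/K\approx h+b_2+b_3$. Moreover,
$$V_1\bar e\approx\bar e,\qquad V_1a\approx a,\qquad V_1b'\approx b_3/2.$$
Since $g_2\in\ell_1^\perp$, formula (7) gives $\ell_2^Ty_1=0$, and
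$$K\ell_2^Tw\approx\langle V_1w,\,h+b_2+b_3\rangle_1/3\qquad(|w|_1\lesssim1).$$
In particular, $\ell_2^Tb\approx1/6$. Put $z=\sqrt\theta\,y_1$, so that $|z|_2^2=\xi\le K^{-2}$.

*Step 2.* For a number $\gamma\in[-1,1]$ to be fixed below, take
$$g_3=\bar e+a+\gamma b'+y_1+z,\qquad \Delta_2=\Delta_1.$$
Then $\theta_2\approx1$, and

$$y_2=\sqrt\theta\,\zeta-(1-\gamma/K)b=z-p-(1-\gamma/K)b. \tag{22}$$

It follows that $\ell_1^Ty_2=-\sqrt\theta+O(1)$. Since $V_1z=0$, we also have $V_1y_2/K\approx-(h+b_2+b_3)$. Therefore
$$V_1V_2\bar e\approx\bar e,\qquad V_1V_2a\approx a,\qquad V_1V_2b'\approx(2b_3-h-b_2)/6.$$
Apply (7) twice. Its rank-one terms contribute $O(\xi)$, so the Gram matrix of $\bar e,a,b'$ at time $3$ is

$$\operatorname{diag}\big(|\bar e|_1^2,\ |a|_1^2,\ 1/6\big)+O(1/K). \tag{23}$$

Also $|z|_3=|z|_2$. Thus $\langle g_3,b'\rangle_3=\gamma/6+O(1/K)$, uniformly in $\gamma$. By continuity we can fix $\gamma=O(1/K)$ so that this product vanishes. Then $\ell_3^Tb=0$.

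*Step 3.* By (23),
$$\chi:=\ell_3^Ta=\frac{|a|_1^2}{|\bar e|_1^2+|a|_1^2}+O(1/K)$$
is bounded away from $0$ and $1$. Put
$$\bar a=a-\frac{\langle a,b'\rangle_3}{|b'|_3^2}\,b',\qquad e'=g_3-\bar a/\chi.$$
Store $b'$, and discard $a,b_1,b_2,b_3$. Let $b^+$ be the vector $b_1$ of the next block; after the last block, let $b^+=b'$. Take
$$g_4=e'+b^+,\qquad \Delta_3=R/\mu.$$
At time $3$, the vector $e'$ and the stored vectors are mutually orthogonal, have $|\cdot|\asymp1$, and lie in $\ell_3^\perp$. So $\theta_3=1$, and by Lemma 3(a) we can continue with base vector $e'$.

We record a sign property. The numbers $\ell_0^Tb,\dots,\ell_3^Tb$ are nonnegative, so

$$s_k^Tw\le0\quad(k=0,1,2,3)\quad\text{for every vector }w\text{ stored after the block}. \tag{24}$$

Equality holds for the unused auxiliary vectors.

**Last step.** Now $g=e+b_1$, where $b_1$ is parallel to $u_1$ and $\|b_1\|\asymp K^{-Q}$. Apply (21), and take

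$$\eta=K_+\|b\|,\qquad y=-b-\eta\bar e,\qquad \Delta=\eta^2K_+^{-P}. \tag{25}$$

This step has $\ell^Ty=-1$, and $\eta\lesssim K^{2-Q}$. The new gradient is $g_+=(1-\eta)\bar e$.

### 4.3. Estimates for a cycle

We first show that the later steps hardly move in the discarded directions.

Fix a block, with the notation above. Let $U_3$ be spanned by $g_3$, $a$ and the vectors stored after the block. Let $U_4\subset U_3$ be spanned by $e'$ and those stored vectors. The gradients from $g_3$ to $g_+$ lie in $U_3$, and those from $g_4$ on lie in $U_4$. By Lemma 3(c), $s_3\in H_3U_3$, and all later steps of the cycle lie in $H_4U_4\subset H_3U_3$.

**Lemma 6.** *Let $s\in H_3U_3$, and put $E=|s^Tg_3|+|s^Ta|+|s^Tb'|$. Then*

$$|s^Ty_1|+|s^Ty_2|\lesssim\xi E,\qquad |s^Tp|\lesssim|s^Tb|+\xi E, \tag{26}$$

$$|s^Tb_2|+|s^Tb_3|\lesssim\varepsilon\|s\|/K. \tag{27}$$

*If $s\in H_4U_4$, then also*

$$s^Ty_3=0,\qquad |s^Ta|\lesssim|s^Tb'|+|s^Tb^+|. \tag{28}$$

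**Proof.** For $w\in\{\bar e,a,b',z\}$, formula (7) and the secant equations give
$$\langle y_2,w\rangle_3=s_2^Tw/\rho=O(\varepsilon/K),\qquad \langle z,w\rangle_3=\sqrt\theta\,s_1^TV_2w/\rho=O(\xi).$$
Here we used $\ell_2^Tz=0$ and $\ell_1^TV_2w=O(\sqrt\theta)$. The same bounds then hold for $w=g_3$.

On $W$ we can write $s^Tw=\langle u,w\rangle_3$, where $u$ is a combination of $g_3,a,b'$. By (23), the Gram matrix of these three vectors has a bounded inverse, so the coefficients of $u$ are $O(E)$. Thus $|s^Ty_2|\lesssim\varepsilon E/K$ and $|s^Tz|\lesssim\xi E$. Together with (22), this gives (26).

Next use $E\lesssim\|s\|$ in the identities
$$Kb_2=-b-p/\theta,\qquad Kb_3=\big(y_2+(1-\gamma/K)b\big)/\sqrt\theta-tKb_2.$$
This gives (27). Finally, $H_4y_3=s_3$ annihilates $U_4$, and $y_3=b^+-\bar a/\chi$. This gives (28). □

Let $s$ be a step of the second phase, or the last step. By (27), $|s^Tu_i|\lesssim\|s\|/K$ for each nonauxiliary direction discarded by an earlier block. By (28),$$|s^Tu_i|\lesssim\|s\|/K+|s^Tb^+|/\varepsilon_*$$
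for the auxiliary direction of such a block. The direction of $b^+$ is not auxiliary.

The current gradient and $u_1,\dots,u_d$ form a basis with bounded condition number. Therefore
$$\|\ell\|\lesssim1+\sum|\ell^Tu_i|,$$
where the sum runs over the directions not discarded by earlier blocks. In Step 3, (27) also lets us omit the directions of $b_2$ and $b_3$. Hence $\|\ell\|\lesssim1/\varepsilon$ in Steps 0–2, $\|\ell\|\lesssim1/\varepsilon_*$ in Step 3, and $\|\ell\|\lesssim K^Q$ in the last step.

Table 1 collects the resulting bounds.

**Table 1.** The steps of a cycle.

| Step | $\Delta$ | $\lVert y\rVert\lesssim$ | $\lVert s\rVert\lesssim$ |
|---|---|---|---|
| first phase | $\varepsilon_kL_k$ | $\varepsilon_k$ | $L_k$ |
| Step 0 | $\varepsilon L$ | $Y$ | $L$ |
| Steps 1, 2 | $\rho\varepsilon/K$ | $K\varepsilon\sqrt\theta\le K\rho/L$ | $\rho$ |
| Step 3 | $R/\mu$ | $\varepsilon_*$ | $K^{23}\rho$ |
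| last step | $\eta^2K^{-P-8}$ | $\eta$ | $\rho$ |

For each step put
$$D_k=f_{k+1}-f_k-g_k^Ts_k=(1-\mu)\Delta_k+R_k,\qquad D_k'=\sigma_k-D_k.$$
Then $D_k'\asymp\sigma_k$, and

$$\|y_k\|^q\lesssim\min[D_k,D_k']. \tag{29}$$

In the first phase, (29) follows from $\varepsilon_k^2\le\Delta_k$. In Steps 0 and 3 it follows from $Y^q\le R\le\rho$. In Steps 1 and 2 we have $\|y\|^2\lesssim K^{18}\Delta$, and $Y^{q-2}\le K^{-18}$ by (18). In the last step, $\eta^{q-2}\lesssim K^{-P-8}$, again by (18).

Since $q\le3$, the same bounds give $\beta_k\lesssim1/\rho$ for every step but the last.

**Lemma 7.** *At the end of the cycle, the conditions of Definition 1 hold for $K_+$, except possibly the bounds on $\|e\|$ and on the volume. The base vector has moved by $O(1/K)$, and the volume has decreased by at most $O(\omega)$.*

**Proof.** In the notation of (25), put $e_+=-y/\eta$ and $U=\operatorname{span}(\bar e,b)$. Let $\mathscr D_+$ be the orthogonal complement of $U$. By Lemma 3, it is the same before and after the last step. After that step, $g_+,e_+,\mathscr D_+$ are mutually orthogonal, and $e_+^TH_+e_+=K_+^{-P}$. Also
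$$g_+-e_+=-u_1/K_+-\eta\bar e,$$
which has the required length.

At the start of the cycle, Definition 1 gives $\operatorname{tr}B-\|g\|^2/r\lesssim1/\rho$. By (8), we have $\operatorname{tr}B\lesssim1/\rho$ just before the last step. That step preserves the inner product on $\mathscr D_+$, so $w^TH_+w\gtrsim\rho\|w\|^2$ there. This suffices, because $K_+^{6-P}=\rho K^{-2+48/P}=o(\rho)$.

Finally, (27) and (28) apply, for every block, to every $s\in HU$. They give $|s^Tu_i|\lesssim\|s\|/K$ for all $i\ge2$. For the auxiliary directions, note that either $\|b^+\|\lesssim\varepsilon_*/K$, or $b^+$ has level $0$ and its direction is discarded later.

Since $\mathscr D_+$ is the Euclidean orthogonal complement of $HU$, each of $u_2,\dots,u_d$ is within $O(1/K)$ of its Euclidean projection on $\mathscr D_+$. By Hadamard's inequality, replacing these projections by a Euclidean orthonormal basis of $\mathscr D_+$ does not decrease the absolute determinant. The volume bound follows. □

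It remains to control the terms that could violate convexity.

**Lemma 8.** *Let $i<k$ be steps of the same cycle. Then*

$$y_k^Ts_i\ge-O(\omega)(D_i'+\dots+D_k'). \tag{30}$$

*Also*

$$y_i^Ts_k\ge-O(\omega)(D_i+\dots+D_k), \tag{31}$$

*unless $i,k$ are Steps 0 and 3 of one block. In that case $y_i^Ts_k\ge-\bar\chi(D_i+D_k)$, for a constant $\bar\chi<1$.*

**Proof.** If $i$ is in the first phase, then $\varepsilon_i\ge K^{17}\rho$ and $L_i\ge K^{-3}$. Table 1 gives $\|y_k\|\lesssim\omega\varepsilon_i$ and $\|s_k\|\lesssim\omega L_i$, so both products are $O(\omega\Delta_i)$. From now on, let $i$ be in a block, and use the notation of that block.

*Proof of (30).* If $k$ is Step 0 of a block, then $y_k^Ts_i\ge0$ by (24).

Suppose that $k$ is not such a step, but $[i,k]$ contains one. Then the sum in (30) is $\gtrsim K^2\rho$, whereas $\|y_k\|\|s_i\|\lesssim K^{3/2}\rho$ by Table 1.

Three cases remain.

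- If $(i,k)=(1,2)$, then $y_2^Ts_1>0$.
- If $i\in\{1,2\}$ and $k=3$, then $\ell_i^Ty_3=O(1/K)$.
- Let $i\in\{1,2,3\}$ be in the last block, and let $k$ be the last step. Then $y_k$ is $-\eta e'$ plus a bounded multiple of $b'$. Hence $|\ell_i^Ty_k|\lesssim\eta\sqrt\theta+1/K\lesssim1/K$.

*Proof of (31).* First let $k$ be in the same block. We have $y_1^Ts_2=0$. For $k=1,2$ we have $y_0^Ts_k=O(\Delta_k)=O(\omega\Delta_0)$. For $s=s_3$, we have $E\lesssim\Delta_3$ and $s^Tb=0$. So (26) gives
$$|y_1^Ts_3|+|y_2^Ts_3|\lesssim\xi\Delta_3,\qquad y_0^Ts_3=-(\chi+O(\xi))\Delta_3.$$
Since $D_0+D_3\ge R+(1-\mu)\Delta_3=\Delta_3$, the assertions follow. Note that all these products are $O(\Delta_k)$.

Now let $k$ come after the block, and put $s=s_k$. We claim that $E\lesssim\Delta_k+\varepsilon\|s\|$. By (26) and (28), this implies

$$|y_0^Ts|\lesssim\varepsilon\|s\|+\xi\Delta_k,\qquad |y_1^Ts|+|y_2^Ts|\lesssim\xi(\Delta_k+\varepsilon\|s\|),\qquad y_3^Ts=0. \tag{32}$$

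We prove the claim by backward induction over the blocks preceding $k$. By (28), only $s^Tg_3$ needs a bound. We have
$$s^Tg_3=-\Delta_k-\sum_{j=4}^{k-1}y_j^Ts.$$
The terms from the block containing $k$ are $O(\Delta_k)$. The terms from intermediate blocks obey (32), with values of $\varepsilon$ no larger than the present one. This proves the claim.

By the length bounds above, $\varepsilon\|s\|\lesssim\omega\Delta_0$ and $\varepsilon\|s\|\lesssim K\Delta_4$, where step $4$ is the first step after the block. Since $K\xi\le\omega$, (32) implies (31). □

### 4.4. Proof of Theorem 3

Let $e,u_1,\dots,u_d$ be the coordinate vectors, and put $g_0=e+u_1/K$. Choose $H_0$ so that $g_0,e,u_2,\dots,u_d$ are orthogonal, with squared $H_0$-norms $1,\rho,1,\dots,1$. This pair is $K$-ready, with volume one. Take $x_0=0$ and $f_0=0$.

Let $K_t$ and $\omega_t$ be the parameters of cycle $t$. If the initial $K$ is large, then $\sum\omega_t$ is small. By Lemma 7, every cycle therefore starts from a ready pair. By Table 1, the sequences $x_k$, $f_k$ and $g_k$ converge, and $\|\lim g_k\|\ge1/2$.

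*The inequalities (17).* For $j<l$ we have
$$f_l-f_j-g_j^T(x_l-x_j)=\sum_{j\le k<l}D_k+\sum_{j\le i<k<l}y_i^Ts_k,$$
$$f_j-f_l-g_l^T(x_j-x_l)=\sum_{j\le k<l}D_k'+\sum_{j\le i<k<l}y_k^Ts_i.$$
Lemma 8 controls the pairs within a cycle. Each cycle has $N$ steps, and the exceptional pairs are disjoint.

Consider the pairs in different cycles. The first step of cycle $t$ has $\|y\|\asymp K_t^{-1}$, $\|s\|\lesssim K_t^{-1}$ and $D\asymp D'\asymp K_t^{-2}$. Its other steps have $\|y\|,\|s\|\lesssim K_t^{-2}$. So the pairs with $i$ in cycle $t$ and $k$ in a later cycle contribute, in absolute value,
$$O\big((\delta_tK_t^{-1}+K_t^{-2})K_{t+1}^{-1}\big)=O(\omega_t)\big(\delta_tK_t^{-2}+K_{t+1}^{-2}\big).$$
Here $\delta_t=1$ if the first step of cycle $t$ lies in $[j,l)$, and $\delta_t=0$ otherwise. If there are any such pairs, the first step of cycle $t+1$ lies in $[j,l)$. These contributions are therefore absorbed by the single sums.

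The two right sides are thus at least fixed positive multiples of $\sum D_k$ and $\sum D_k'$. The same size bounds give $\|g_l-g_j\|\lesssim\max_{j\le k<l}\|y_k\|$. Now (29) proves (17), and Lemma 5 supplies $f$. Our sequence is a BFGS run on $f$, with $\alpha_k=\Delta_k/r_k$.

*Admissibility.* Every step has $\theta_k\ge1-O(1/K)$, so (6) holds. By (20), condition (5) holds whenever $R_k=0$. It remains to consider Step 0 of a block; let $k$ be its index in the run.

In case (ii), (19) gives
$$R_k\le K^{49-qP},\qquad \Delta_k\ge K^{-Q-13}\ge K^{50-qP}.$$
Hence $R_k\le(\mu-c_1)\Delta_k$, and the monotone condition holds.

In case (i), Step 3 of each block lowers $f$ by exactly $R$. So every block ends below all earlier function values, and consequently $f_k=\min_{j\le k}f_j$. Moreover, $f_{k-1}-f_k\ge R_k/\omega$. This is an equality if step $k-1$ ends a block. If it ends the first phase, its decrease is $\gtrsim K^{15}\rho$, while $R_k\le\rho$. Once $\omega\le\lambda$, we obtain
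$$\sum_r\lambda_{kr}f_{k-r}\ge f_k+\lambda(f_{k-1}-f_k)\ge f_k+R_k,$$
which proves (5).

Finally, the substitution $x=H_0^{1/2}\tilde x$ makes the initial matrix the identity. It preserves the BFGS iteration, conditions (5) and (6), and both assumptions. This completes the proof. □

**Remark.** In case (i) we used only that the reference value is at least a convex combination of the function values so far, with the weight of $f_{k-1}$ bounded away from zero. The examples therefore also apply to the maximum rule of [6] over two or more values. They apply to the rule of [17] as well, when its averaging parameter stays in a compact subset of $(0,1)$.

## 5. Conclusions

On convex functions with a bounded level set, and with no restriction on the dimension, the critical Hölder exponent of the BFGS method is $1/\sqrt2$ for the monotone weak Wolfe search. It is $1$ for the averaged nonmonotone search. Summability of the decreases is therefore not enough to transfer a monotone convergence theorem. The safeguard (10) recovers convergence for $\nu>1/\sqrt2$, and the Perry–Shanno method converges without it.

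We have not settled the monotone case $\nu=1/\sqrt2$, or the critical exponents in a fixed dimension. The steps in the counterexamples are admissible, but we do not claim that a particular line search routine selects them. Step 0 of each block violates the strong Wolfe condition, so Theorem 3 makes no assertion about strong Wolfe or exact searches.
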